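\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Pack}{\mathsf{Pack}}

\title{A Dichotomy for Efficient Collaborative Learning\\ with Different Labeling Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

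\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ data distributions is labeled by one of $k$ unknown classifiers from a class of VC dimension $d$. Deng and Qiao showed that $O(kd\log n+n\log n)$ samples suffice to learn all the distributions, by an algorithm that solves an $\mathsf{NP}$-hard problem. We ask which classes allow a comparable saving in polynomial time.

A class is \emph{$r$-refutable} if every dataset that it cannot fit contains at most $r$ examples that it cannot fit. For every constant $r$ and every $k$, we give an efficient learner for such classes with sample complexity $O(kd\log n+n(kd)^{1-1/r}+n\log n)$. This matches the bound above once $kd\ge n^r$. Assuming local pseudorandom generators, we show that the middle term is necessary up to the constant in the exponent: for $k=2^r$ and $n\le d/2$, every polynomial-time learner, even an improper one, needs $n\cdot d^{1-O(1/r)}$ samples.

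We then prove that bounded refutability is the exact boundary for classes defined by Boolean constraints. For every finite constraint language, either all of its classes are $r$-refutable for some constant $r$, and a logarithmic overhead is efficiently achievable for large $d$, or every efficient learner has a polynomial overhead already for $k=2$. The second alternative is conditional on local pseudorandom generators and on the hardness of learning parities with low noise.
\end{abstract}

\section{Introduction}

When many users need a classifier for the same kind of data, they can hope to share the cost of collecting it. Collaborative PAC Learning~\cite{BHPQ17} measures this cost by the \emph{overhead}: the ratio between the number of samples needed to learn $n$ distributions and the number needed to learn one, when the VC dimension $d$ is large. Separate learning has overhead $n$. If the users agree on the labels, the overhead drops to $O(\log n)$, however different their marginal distributions are.

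Deng and Qiao~\cite{DQ24} considered users who do not all agree. In their model, each distribution is labeled by one of $k$ classifiers, and the learner is not told which. They obtained an overhead of $O(k\log n)$. However, their learner searches for a partition of the datasets into $k$ consistent groups, and they proved that this search is $\mathsf{NP}$-hard. For unrestricted marginals, they gave an efficient learner only for classes in which every inconsistency is visible on two examples. That learner colors a graph of pairwise conflicts, and its overhead is polynomial in $n$ as soon as $k\ge3$.

This leaves the computational question open from both sides. A learner need not recover the partition, so the hardness of coloring may be irrelevant to learning. For the same reason, the $\mathsf{NP}$-hardness result does not show that any class is hard to learn with few samples. Deng and Qiao ask both for efficient learners with polylogarithmic overhead and for a lower bound that applies to arbitrary learners.

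We answer the two questions in terms of a single parameter, the number of examples needed to witness an inconsistency. Formal statements appear in Section~\ref{sec:results}.
\begin{itemize}
\item For every constant $r$, all $r$-refutable classes can be learned efficiently with overhead $O(k\log(2n/k))$. The learner never clusters the distributions, and it only asks whether $r$ given examples are consistent with the class.

\item This learner pays an additional $(kd)^{1-1/r}$ samples per distribution. Under a cryptographic assumption, $d^{1-O(1/r)}$ samples per distribution are necessary for every efficient learner. Even for $k=2$, the efficient overhead changes from polynomial to logarithmic at $d=n^{\Theta(r)}$.

\item We classify all finite Boolean constraint languages, in the manner of Schaefer's theorem~\cite{Sch78}. Under cryptographic assumptions, the classes defined by a language have an efficient learner with logarithmic overhead if and only if their refutability is bounded. Otherwise the overhead is polynomial.
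\end{itemize}

\subsection{Problem Setup}

Let $\F\subseteq\{0,1\}^{\X}$ be a non-empty hypothesis class, and let $d\ge1$ be an upper bound on its VC dimension. Instances are encoded as strings, and running times may depend polynomially on their length. A dataset is \emph{realizable} if some $f\in\F$ labels all of its examples correctly. We write $\err_{\D}(f)\coloneqq\Pr_{(x,y)\sim\D}[f(x)\ne y]$.

Distributions $\D_1,\ldots,\D_n$ over $\X\times\{0,1\}$ are \emph{$k$-realizable} if there are $f^*_1,\ldots,f^*_k\in\F$ and $\chi\in[k]^n$ with $\err_{\D_i}(f^*_{\chi_i})=0$ for all $i$. This is called $(k,0)$-realizability in~\cite{DQ24}. We refer to $i$ as a \emph{task} and to $\chi_i$ as its \emph{color}. No assumption is made on the marginals.

The learner knows $n$, $k$ and $d$, samples adaptively from the distributions, and outputs functions $\hat f_1,\ldots,\hat f_n$, which need not belong to $\F$. It is \emph{$(\eps,\delta)$-PAC} if, on every $k$-realizable input, with probability at least $1-\delta$ all $n$ errors $\err_{\D_i}(\hat f_i)$ are at most $\eps$. Its sample complexity is the worst-case expected total number of samples.

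Our upper bound accesses $\F$ through an \emph{$r$-local oracle}, which reports whether a dataset of at most $r$ examples is realizable. One call to an ERM oracle answers such a query.

In our lower bounds, the class is given explicitly. A satisfiable Boolean formula with a designated set $\X$ of variables \emph{defines} the class of all restrictions of its satisfying assignments to $\X$. The remaining variables are auxiliary. A \emph{Horn class} is one given by a conjunction of Horn clauses. An \emph{efficient learner} for a family of such classes receives the formula, runs in time polynomial in its length, $n$ and $d$, and outputs the truth tables of $\hat f_1,\ldots,\hat f_n$. Whenever $\eps$ and $\delta$ are not mentioned, both equal $1/10$.

\subsection{Our Results}\label{sec:results}

\paragraph{Efficient learning under bounded refutability.}
The following property was used in~\cite{DQ24} for $r=2$. The smallest $r$ for which it holds is known as the dual Helly number~\cite{BHMZ20}.

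\begin{definition}[$r$-Refutability]
A class is $r$-refutable if every unrealizable dataset contains an unrealizable subset of at most $r$ examples.
\end{definition}

\begin{example}
In each of the following classes, $r$ stays fixed while the VC dimension grows.
\begin{itemize}
\item Monotone functions on a partial order are $2$-refutable. The VC dimension is the width of the order.
\item Monotone disjunctions of $d$ attributes, on instances with at most $r-1$ non-zero attributes, are $r$-refutable. In an unrealizable dataset, every attribute of some positive example also occurs in a negative example.
\item Fix a partition of $\mathbb{R}^q$ into any number of regions, and allow a separate affine halfspace in each region. This class is $(q+2)$-refutable by Kirchberger's theorem.
\item Convex sets on a finite domain $\X\subset\mathbb{R}^q$ are $(q+2)$-refutable by Carath\'eodory's theorem. The VC dimension is the size of the largest subset of $\X$ in convex position.
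\end{itemize}
\end{example}

\begin{theorem}\label{thm:upper}
Fix $r\ge2$. Let $\F$ be $r$-refutable with VC dimension at most $d$, let $k\le n$, and let $\eps,\delta\in(0,1/2)$. There is an $(\eps,\delta)$-PAC algorithm for $k$-realizable distributions with sample complexity
\[
2^{O(r)}\cdot\frac{\left(kd\log(2n/k)+n(kd)^{1-1/r}\right)\log^2(1/\eps)}{\eps}
+O\left(\frac{n\log(n/\delta)}{\eps}\right).
\]
Given an $r$-local oracle, the algorithm and the functions it outputs run in $\poly(n,d,1/\eps,\log(1/\delta))$ time, where the degree of the polynomial depends only on $r$.
\end{theorem}

Theorem~\ref{thm:upper} is unconditional, and $k$ need not be a constant. For constant $r,\eps,\delta$ and $kd\ge n^r$, the bound is $O(kd\log(2n/k)+n\log n)$, the same as that of the exponential-time learner of~\cite{DQ24}. By comparison, the efficient learner of~\cite{DQ24} requires $r=2$, and has overhead about $n^{1/5}$ for $k=3$ and $n^{1-3/(k+1)}$ in general.

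The proof ties the cost of the unknown colors to the number of \emph{witnesses}. There are at most $n^r$ non-empty sets of at most $r$ tasks. If the examples of such a set exhibit a conflict, then $r$ examples prove it. Thus the whole conflict hypergraph is unchanged by deleting any one label, with at most $rn^r$ exceptions. Given this hypergraph, we cover all but $kd$ of the unlabeled points by small disjoint blocks, each of which is known to avoid one labeling. This gives a leave-one-out advantage of order $2^{-r}$, which we boost.

\paragraph{A lower bound for all efficient learners.}
The term $n(kd)^{1-1/r}$ is not needed by a learner with unlimited time. We show that efficient learners do need such a term, assuming the security of Goldreich's generator~\cite{Gol00}. Two sequences of distributions are called \emph{indistinguishable} if every polynomial-size circuit family has distinguishing advantage at most $1/3$ at all sufficiently large indices.

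\begin{assumption}[Local pseudorandom generators]\label{as:prg}
There is an integer $\kappa\ge1$ such that for every integer $s\ge2$, some predicate $P:\{0,1\}^g\to\{0,1\}$ with $g\le\kappa s$ has the following property. Let $\sigma\in\{0,1\}^\lambda$ be uniform, and let $e_1,\ldots,e_{\lambda^s}$ be independent uniform $g$-tuples of distinct elements of $[\lambda]$. Then $(e_j,P(\sigma_{e_j}))_{j\le\lambda^s}$ is indistinguishable from $(e_j,b_j)_{j\le\lambda^s}$, where the $b_j$ are independent uniform bits.
\end{assumption}

Applebaum and Lovett~\cite{AL16} proposed the XOR-MAJ predicates as candidates with locality linear in $s$. See~\cite{DV21} for a discussion of such assumptions in learning theory.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:prg}, there are constants $C\ge1$ and $c\in(0,1/4]$ such that the following hold for every $r\ge C$ and every efficient learner for $r$-refutable Horn classes.
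\begin{enumerate}
\item[(a)] For $k=2^r$, all sufficiently large $d$ and all $n\le d/2$, the sample complexity is $\Omega_r(n\cdot d^{1-C/r})$.
\item[(b)] For $k=2$ and $d=n^a$, where $a$ is any integer with $2\le a\le r/C$, the sample complexity is $\Omega(d\cdot n^c)$.
\end{enumerate}
\end{theorem}

For a Horn class, a consistent hypothesis can be found in polynomial time. Hence these instances would be efficiently learnable from $O_r(d\log(2n))$ samples if the colors were revealed. Part~(a) says that hiding the colors removes almost all of the benefit of collaboration, since separate learning takes $O(nd)$ samples.

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with the usual $\Omega(d)$ bound for one distribution, the sample complexity of efficient learning for $k=2^r$ and $n\le d/2$ is
\[
d+n\cdot d^{1-\Theta(1/r)},
\]
up to a factor of $O_r(\log(2n))$.

\paragraph{A dichotomy.}
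A \emph{constraint language} $\Gamma$ is a finite set of Boolean relations. A $\Gamma$-formula is a conjunction of constraints, each of which applies a relation of $\Gamma$ to some variables, equates two variables, or sets a variable to a constant. A \emph{$\Gamma$-class} is a class defined by a $\Gamma$-formula. Thus $\Gamma$ specifies the kind of prior knowledge that the learner has about the labels. For instance, the language $\{x\to y\}$ expresses monotonicity, and $\{x\oplus y=z\}$ expresses linearity.

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a constraint language.
\begin{enumerate}
\item[(a)] If there is $r\ge2$ such that every $\Gamma$-class is $r$-refutable, then $\Gamma$-classes have an efficient learner with sample complexity $O_r(kd\log(2n/k)+n^r)$ for all $k\le n$.
\item[(b)] Otherwise, under Assumptions~\ref{as:prg} and~\ref{as:lpn}, for every integer $a\ge2$, every efficient learner for $\Gamma$-classes needs $\Omega(d\cdot n^c)$ samples when $k=2$ and $d=n^a$. Here $c$ is the constant of Theorem~\ref{thm:lower}.
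\end{enumerate}
Case (a) holds if and only if $\Gamma$ has a near-unanimity polymorphism.
\end{theorem}

Since $a$ is arbitrary, case~(b) rules out every bound of the form $d\cdot n^{o(1)}+\poly(n)$. Near-unanimity polymorphisms are defined in Section~\ref{sec:dichotomy}. The second assumption is needed only for languages of linear equations.

\begin{assumption}[Low-noise LPN]\label{as:lpn}
Fix any constant $\mu\in(0,1)$. Let $w,u_1,\ldots,u_{d^2}\in\mathbb{F}_2^d$ be uniform, and let each bit $\xi_j$ equal $1$ with probability $d^{\mu-1}$, all independently. Then $(u_j,\langle u_j,w\rangle\oplus\xi_j)_{j\le d^2}$ is indistinguishable from a uniform string.
\end{assumption}

The case $\mu=1/2$ goes back to Alekhnovich~\cite{Ale03}. Noise rates as low as $(\log^2d)/d$ have been used in cryptography~\cite{BLSV18}.

\subsection{Related Work}

\paragraph{Collaborative learning.}
The model with a common labeling function was introduced in~\cite{BHPQ17} and developed in~\cite{CZZ18,NZ18}; see~\cite{HSJ26} for recent results under label noise. Sharing $k$ hypotheses among many tasks was proposed by Crammer and Mansour~\cite{CM12}. The closest work is~\cite{DQ24}, from which we take the model, the notion of $2$-refutability, and the idea of recording conflicts between tasks. For $r=k=2$, their efficient learner already has logarithmic overhead, with a better additive term than ours. They also give an efficient learner, using an ERM oracle, when all marginals are identical.

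\paragraph{Learning binary relations.}
When $\F=\{0,1\}^{[d]}$, the labels form an $n\times d$ matrix with $k$ distinct rows. Goldman, Rivest and Schapire~\cite{GRS93} gave an efficient online predictor for such matrices with $O(kd+n\sqrt{kd})$ mistakes, which was improved in~\cite{GW95}. The margin-based algorithm of Herbster, Pasteris and Pontil~\cite{HPP16} makes $\tilde O(k(n+d))$ mistakes. After an online-to-batch conversion, these results already give polylogarithmic overhead for this particular class and constant $k$, a case raised in~\cite{DQ24}. Trusting a row until it is contradicted is an idea of~\cite{GRS93}. Their predictor relies on different rows being queried at the same column, whereas in our setting the tasks may have disjoint supports.

\paragraph{Leave-one-out prediction.}
Our weak learner is a fractional version of the one-inclusion graph strategy~\cite{HLW94}, applied to many small blocks separately. Daskalakis and Golowich~\cite{DG24} used a random-walk orientation of the one-inclusion graph, followed by boosting, to learn a single distribution from $\tilde O(d^3)$ samples with a yes/no realizability oracle. The rule that we use inside one block is an explicit orientation of the same kind. The new step is to choose the blocks in a stable way without knowing the colors.

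\paragraph{Computational hardness of learning.}
Cryptographic gaps between efficient and unrestricted sample complexity go back to Decatur, Goldreich and Ron~\cite{DGR99}. Bairaktari et al.~\cite{BBTUZ23} proved a computational separation for multi-task learning with shared features. Daniely and Vardi~\cite{DV21} derived many hardness results for improper single-task learning from local pseudorandom generators. Our amplification in Theorem~\ref{thm:lower}(a) is modeled on the randomized graph products of Berman and Schnitger~\cite{BS92}.

\paragraph{Constraint languages.}
The link between near-unanimity operations and local consistency is classical~\cite{BP75,FV98,JCC98}. Dalmau~\cite{Dal99} proved a dichotomy for learning an unknown quantified formula from labeled assignments. Our question is a different one: the formula is known, and the unknown classifiers are its solutions.

\section{Discussion on Open Problems}

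\paragraph{The exact exponent.}
Our bounds on the cost per distribution are $d^{1-1/r}$ and $d^{1-C/r}$. What is the right constant? We also do not know whether Theorem~\ref{thm:lower}(a) holds with $k=2$.

\paragraph{Noisy labels.}
Theorem~\ref{thm:upper} assumes exact realizability. With noise, a conflict may be caused by a wrong label as well as by a difference in colors. Is there an efficient learner with logarithmic overhead and error $O_r(\eps)$ when each $f^*_{\chi_i}$ has error at most $\eps$?

\paragraph{Other hypothesis classes.}
Theorem~\ref{thm:dichotomy} classifies languages. It does not say that every individual class of large refutability is hard. The efficient overhead of general halfspaces and of general conjunctions remains to be determined.

\section{Efficient Learning via Local Refutations}\label{sec:upper}

This section constructs the weak learner behind Theorem~\ref{thm:upper}. The remaining steps, boosting and the halving scheme of~\cite{BHPQ17}, are standard and are carried out in Appendix~\ref{sec:boost}.

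\subsection{The Learning Algorithm}

Fix a non-empty set of tasks $G\subseteq[n]$. A \emph{point} is a pair $z=(i,x)\in G\times\X$, and its true label is $f^*(z)\coloneqq f^*_{\chi_i}(x)$. In this section, all datasets consist of points with their true labels. We write $Y(S)$ for the set of distinct points in a dataset $S$, and $\sg(y)\coloneqq2y-1$.

Let $q\coloneqq\lfloor(kd)^{1/r}\rfloor$, and split $G$ arbitrarily into $\lceil|G|/q\rceil$ \emph{cells} of at most $q$ tasks each. A \emph{type} is a non-empty set of at most $r$ tasks from one cell. Define
\begin{equation}\label{eq:Delta}
\Delta\coloneqq\lceil|G|/q\rceil\cdot kd\ \le\ kd+2|G|(kd)^{1-1/r}.
\end{equation}
Each type is the set of entries of some $r$-tuple from its cell. Hence a cell has at most $q^r\le kd$ types, and there are at most $\Delta$ types in total.

\begin{definition}[Blocks]
A set $B$ of at most $r$ points is a \emph{block} if the tasks appearing in $B$ form a type, called the type of $B$, and there is a pattern $p:B\to\{0,1\}$ for which $\{(x,p(i,x)):(i,x)\in B\}$ is unrealizable. The lexicographically first such pattern is the \emph{forbidden pattern} $p_B$.
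\end{definition}

Blocks and their forbidden patterns do not depend on any labels, and $2^r$ oracle calls suffice to examine a set $B$. The true labels of a block can equal its forbidden pattern, but only if its tasks do not all have the same color.

\begin{definition}[Refuted Types and Packings]
A dataset $S$ \emph{refutes} a type $\tau$ if $Y(S)$ contains a block $B$ of type $\tau$ with $f^*|_B=p_B$. Such a block is a \emph{witness} for $\tau$. Let $R(S)$ be the set of types that $S$ refutes.

For a set $Y$ of points and a set $R$ of types, $\Pack(Y,R)$ is the family of disjoint blocks obtained as follows. Scan the blocks contained in $Y$ in lexicographic order. Keep a block if its type is not in $R$ and it is disjoint from the blocks kept so far.
\end{definition}

Note that the labels influence a packing only through $R$. To predict inside a block of size $b$, we use the weights
\[
\alpha_{b,w}\coloneqq\frac{\sum_{u=w+1}^{b}\binom bu}{(2^b-1)\binom{b-1}{w}}\in[0,1],\qquad 0\le w\le b-1.
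\]
For $z\in B$, define
\[
\phi_B(z)\coloneqq-\sg(p_B(z))\cdot\alpha_{|B|,w},\qquad\text{where } w=\left|\{z'\in B\setminus\{z\}:f^*(z')\ne p_B(z')\}\right|.
\]
This is a bet against the forbidden pattern, and it does not use the label of $z$. Algorithm~\ref{algo:weak} defines the resulting predictor $h_S:G\times\X\to[-1,1]$. It is deterministic, depends only on the set of distinct examples in $S$, and runs in time $(|S|+2)^{O(r)}$.

\begin{algorithm}[ht]
\caption{Weak Prediction via Local Refutations}\label{algo:weak}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Dataset $S$, point $z$, and an $r$-local oracle for $\F$.
\STATE \textbf{Output:} Prediction $h_S(z)\in[-1,1]$.
\IF{$z$ appears in $S$ with label $y$}
\STATE \textbf{Return} $\sg(y)$;
\ENDIF
\STATE $\M\gets\Pack(Y(S)\cup\{z\},R(S))$;
\IF{some block $B\in\M$ contains $z$}
\STATE \textbf{Return} $\phi_B(z)$;
\ENDIF
\STATE \textbf{Return} $0$;
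\end{algorithmic}
\end{algorithm}

\subsection{Technical Lemmas}

We first show that the bets on a block have a positive total whenever the block avoids its forbidden pattern.

\begin{lemma}\label{lem:cube}
If $B$ is a block with $f^*|_B\ne p_B$, then
\[
\sum_{z\in B}\sg(f^*(z))\,\phi_B(z)=\frac{|B|}{2^{|B|}-1}\ge2^{-r}|B|.
\]
\end{lemma}

\begin{proof}
Let $b=|B|$, and let $w\ge1$ be the number of points of $B$ at which $f^*$ and $p_B$ differ. Each of these points contributes $\alpha_{b,w-1}$, and each of the other $b-w$ points contributes $-\alpha_{b,w}$. We have $w/\binom{b-1}{w-1}=b/\binom bw$, and if $w<b$, also $(b-w)/\binom{b-1}{w}=b/\binom bw$. The sum therefore equals
\[
\frac{b}{(2^b-1)\binom bw}\left(\sum_{u=w}^b\binom bu-\sum_{u=w+1}^b\binom bu\right)=\frac b{2^b-1}.\qedhere
\]
\end{proof}

Next, we show that the packing computed from all labels covers almost every point with such blocks. This is the only place where we use the assumptions on $\F$ and on the distributions.

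\begin{lemma}\label{lem:cover}
Let $\M=\Pack(Y(S),R(S))$. Every $B\in\M$ satisfies $f^*|_B\ne p_B$, and at most $\Delta$ points of $Y(S)$ lie in no block of $\M$.
\end{lemma}

\begin{proof}
A block with $f^*|_B=p_B$ is a witness for its own type, so it is not kept.

For the second claim, it suffices to show that for each cell and each color, at most $d$ points with a task of that cell and color are uncovered. Suppose that $Z$ is a set of $d+1$ such points. Some pattern on $Z$ gives an unrealizable dataset when the task indices are dropped. Indeed, if two points have the same instance, we give them opposite labels. Otherwise, we use the bound on the VC dimension. By $r$-refutability, $Z$ contains a block $B$.

Let $\tau$ be the type of $B$. All tasks in $\tau$ have the same color, so the true labels of every block of type $\tau$ are realizable. Thus $\tau\notin R(S)$. Since $B$ is disjoint from all blocks of $\M$, the scan would have kept $B$, a contradiction.
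\end{proof}

Algorithm~\ref{algo:weak} does not know the label of $z$, so it may compute a different packing. The next lemma shows that this happens for few points. Let
\begin{equation}\label{eq:N}
N\coloneqq r2^{r+3}\Delta\qquad\text{and}\qquad\gamma\coloneqq2^{-r-2}.
\end{equation}

\begin{lemma}\label{lem:loo}
Let $S$ be a sequence of $N$ examples with points $z_1,\ldots,z_N$, and let $S^{-j}$ omit the $j$-th example. Then
\[
\sum_{j=1}^N\sg(f^*(z_j))\,h_{S^{-j}}(z_j)\ge2\gamma N.
\]
\end{lemma}

\begin{proof}
Let $Y=Y(S)$ and $\M=\Pack(Y,R(S))$. For $z\in Y$, let $\score(z)=\sg(f^*(z))\phi_B(z)$ if $z\in B\in\M$, and let $\score(z)=0$ if $z$ is uncovered. By Lemmas~\ref{lem:cube} and~\ref{lem:cover},
\[
\sum_{z\in Y}\score(z)\ge2^{-r}(|Y|-\Delta).
\]
Choose one witness for each type in $R(S)$, and let $W$ be the union of these witnesses. Then $|W|\le r\Delta$.

For each $z\in Y$, fix one index $j$ with $z_j=z$, and consider the $j$-th term of the sum.
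\begin{itemize}
\item If $z$ occurs more than once in $S$, the term equals $1\ge\score(z)$.
\item If $z$ occurs once and $z\notin W$, then all chosen witnesses remain in $S^{-j}$, so $R(S^{-j})=R(S)$. Algorithm~\ref{algo:weak} then computes exactly $\M$, and the term equals $\score(z)$.
\item If $z$ occurs once and $z\in W$, the term is at least $-1\ge\score(z)-2$.
\end{itemize}
Each of the other $N-|Y|$ indices holds a repeated point and contributes $1$. The sum is thus at least
\[
2^{-r}(|Y|-\Delta)-2r\Delta+(N-|Y|)\ge2^{-r}(N-\Delta)-2r\Delta.
\]
By~\eqref{eq:N}, $\Delta\le N/4$ and $2r\Delta=\gamma N$, so the right-hand side is at least $3\gamma N-\gamma N$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $\mathcal P$ be any distribution over points, and let $S$ consist of $N-1$ independent draws from $\mathcal P$ with their true labels. With probability at least $\gamma$ over $S$,
\[
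\operatorname*{\mathbb E}_{z\sim\mathcal P}\left[\sg(f^*(z))\,h_S(z)\right]\ge\gamma.
\]
\end{lemma}

\begin{proof}
Let $V$ denote the left-hand side. Applying Lemma~\ref{lem:loo} to $N$ independent draws and using symmetry gives $\mathbb E[V]\ge2\gamma$. Since $V\le1$, we also have $\mathbb E[V]\le\gamma+\Pr[V\ge\gamma]$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:cover} only needs that every set of $d+1$ instances has a subset of size at most $r$ that is not shattered. Theorem~\ref{thm:upper} therefore holds for an arbitrary class, provided that $d$ bounds the size of every set all of whose subsets of size at most $r$ are shattered.
\end{remark}

\section{Intractability of Improper Learning}\label{sec:lower}

In this section, we prove Theorem~\ref{thm:lower}. The hard class has two regimes. A classifier that is non-zero on few tasks has few labels to choose. A classifier that is non-zero on many tasks has almost all of its labels dictated by public rules. Together, these facts keep the VC dimension small. The rules give the correct labels when the tasks that trigger them have one color, but they reveal nothing to an efficient observer who does not know the colors.

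\subsection{From Learning to Distinguishing}

All of our hard instances have $\X=[n]\times[m]$. For $y\in\{0,1\}^{\X}$, let $\D^y_i$ be the uniform distribution over $\{((i,j),y_{(i,j)}):j\in[m]\}$.

\begin{lemma}\label{lem:test}
Suppose that an efficient learner $\A$ for a family of classes has sample complexity at most $nm/20$ at parameters $(n,k,d)$. There is a polynomial-time test, whose input is a formula $\Phi$ with designated variables $\X$ and a string $y\in\{0,1\}^{\X}$, such that:
\begin{itemize}
\item If $\Phi$ defines a class in the family of VC dimension at most $d$, and $\D^y_1,\ldots,\D^y_n$ are $k$-realizable, the test accepts with probability at least $4/5$.
\item If $y$ is uniform and independent of $\Phi$, the test accepts with probability $e^{-\Omega(nm)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Run $\A$ on $\Phi$ and $\D^y_1,\ldots,\D^y_n$. Reject if it exceeds its time bound or requests more than $nm/2$ samples. Otherwise, accept if and only if all $n$ outputs have error at most $1/10$.

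In the first case, Markov's inequality bounds the probability of exceeding the sample limit by $1/10$, and $\A$ fails with probability at most $1/10$.

In the second case, condition on $\Phi$ and on a run that stays within the limits. At least $nm/2$ bits of $y$ have not been revealed, and they are independent and uniform. Acceptance requires at most $nm/10$ mistakes in total, hence mistakes on at most a fifth of these bits. Hoeffding's inequality gives the claim.
\end{proof}

\subsection{A Horn Class with Small VC Dimension}

Fix positive integers $\lambda$, $L$ and $g$. Each task $i$ has an \emph{address} $v_i\in[\lambda]^L$. For $A\subseteq[n]$ and $\ell\in[L]$, let
\[
U_\ell(A)\coloneqq\{v_i(\ell):i\in A\}.
\]
A \emph{rule} is a triple $(z,E,\beta)$, where $z=(i,j)\in\X$, the set $E\subseteq[\lambda]$ has size at most $2g$, and $\beta\in\{0,1\}$. A set $A$ \emph{fires} this rule if $i\in A$ and $E\subseteq U_\ell(A)$ for some $\ell$. For $f:\X\to\{0,1\}$, let $A(f)$ be the set of tasks $i$ such that $f(i,j)=1$ for some $j$. Given a list of rules, define
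\begin{equation}\label{eq:class}
\F\coloneqq\left\{f\in\{0,1\}^{\X}: f(z)=\beta\text{ for every listed rule $(z,E,\beta)$ that $A(f)$ fires}\right\}.
\end{equation}
This class always contains the zero function.

\begin{lemma}\label{lem:horn}
The class $\F$ is $(4g+1)$-refutable. It is defined by a Horn formula that can be computed in polynomial time from the addresses and the rules.
\end{lemma}

\begin{proof}
Introduce auxiliary variables $\mathsf a_i$ for $i\in[n]$ and $\mathsf u_{\ell,v}$ for $\ell\in[L]$ and $v\in[\lambda]$. Take the clauses $f(i,j)\to\mathsf a_i$ and $\mathsf a_i\to\mathsf u_{\ell,v_i(\ell)}$ for all $i,j,\ell$. For each rule $((i,j),E,\beta)$ and each $\ell$, add the clause
\[
\Big(\mathsf a_i\wedge\bigwedge_{v\in E}\mathsf u_{\ell,v}\Big)\to\big(f(i,j)=\beta\big).
\]
These are Horn clauses. If $f\in\F$, they are satisfied by setting the auxiliary variables to the indicators of $A(f)$ and $U_\ell(A(f))$. Conversely, every satisfying assignment sets at least these auxiliary variables to $1$, so it obeys all rules that $A(f)$ fires.

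For refutability, let $S$ be a dataset in which every subset of at most $4g+1$ examples is realizable. In particular, no instance has two different labels in $S$. Let $A$ be the set of tasks with a positive example in $S$. Suppose that $A$ fires a rule $(z,E,\beta)$ with $z=(i,j)$. Choose one positive example of task $i$, and at most $2g$ positive examples whose tasks cover $E$ in one coordinate of the addresses. Every member of $\F$ that fits these examples takes the value $\beta$ at $z$.

It follows that $\beta$ agrees with the label of $z$ in $S$, if there is one, since otherwise at most $2g+2$ examples would be unrealizable. Likewise, two rules for the same $z$ that $A$ fires have the same bit, since otherwise at most $4g+1$ examples would be unrealizable. We can therefore define $f$ to agree with $S$ and with all rules that $A$ fires, and to vanish elsewhere. Then $A(f)=A$, so $f\in\F$, and $S$ is realizable.
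\end{proof}

We bound the VC dimension under two conditions, with parameters $t\in\mathbb N$ and $\rho\in(0,1)$.
\begin{itemize}
\item[(C1)] Every $A\subseteq[n]$ with $|A|\ge t$ satisfies $|U_\ell(A)|\ge\rho\lambda$ for some $\ell$.
\item[(C2)] For every $U\subseteq[\lambda]$ with $|U|\ge\rho\lambda$, fewer than $\lambda$ instances $z$ lack a rule $(z,E,\beta)$ with $E\subseteq U$.
\end{itemize}

\begin{lemma}\label{lem:vc}
Under (C1) and (C2), the VC dimension of $\F$ is at most $\max\{tm,n+\lambda\}$.
\end{lemma}

\begin{proof}
Let $Z\subseteq\X$ be shattered, and let $A$ be the set of tasks that appear in $Z$. If $|A|<t$, then $|Z|\le tm$.

Otherwise, let $Z_0\subseteq Z$ contain one instance of each task in $A$. Every $f\in\F$ that equals $1$ on $Z_0$ has $A(f)\supseteq A$, and so obeys every rule that $A$ fires. Since $Z$ is shattered, $A$ fires no rule for an instance of $Z\setminus Z_0$. By (C1), some $U_\ell(A)$ has size at least $\rho\lambda$. Applying (C2) to this set gives $|Z\setminus Z_0|<\lambda$. Hence $|Z|\le n+\lambda$.
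\end{proof}

\subsection{Reduction from Local Pseudorandom Generators}

Let $\kappa$ be as in Assumption~\ref{as:prg}. From now on, we set
\[
c\coloneqq\frac1{4\kappa},\qquad C\coloneqq104\kappa,\qquad\rho\coloneqq\lambda^{-c}.
\]

\begin{lemma}\label{lem:reduction}
Suppose that Assumption~\ref{as:prg} holds. Fix integers $s\ge2$, $L\ge1$ and $r\ge4\kappa s+1$, and an efficient learner $\A$ for $r$-refutable Horn classes. The following holds for all sufficiently large $\lambda$. If
\[
\lambda\le nm\le\lambda^{s/3}\qquad\text{and}\qquad\max\{tm,n+\lambda\}\le d\le\lambda^s,
\]
and some addresses $v_1,\ldots,v_n\in[\lambda]^L$ satisfy (C1), then the sample complexity of $\A$ at parameters $(n,2^L,d)$ exceeds $nm/20$.
\end{lemma}

\begin{proof}
Suppose that the statement fails for infinitely many $\lambda$. For each of them, we hard-wire the offending parameters and addresses into a distinguisher for the predicate $P$ of locality $g\le\kappa s$ from Assumption~\ref{as:prg}.

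\paragraph{Construction of the rules.}
Let $Q\coloneqq\lceil\lambda^{s/2}\ln^2\lambda\rceil$. The distinguisher receives $\lambda^s\ge2nmQ$ pairs $(e,b)$, and draws $y\in\{0,1\}^{\X}$ uniformly. For each $z\in\X$, it creates $Q$ rules. Each rule consumes two unused pairs $(e,b)$ and $(e',b')$, and equals
\[
(z,\ E,\ b\oplus b'\oplus y_z),\qquad\text{where $E$ is the set of entries of $e$ and $e'$.}
\]
Let $\Phi$ be the Horn formula of Lemma~\ref{lem:horn}. It has size $\poly(\lambda)$, and its class $\F$ is $r$-refutable because $4g+1\le r$. The distinguisher runs the test of Lemma~\ref{lem:test} on $(\Phi,y)$.

\paragraph{The VC dimension is small.}
Fix $U$ with $|U|\ge\rho\lambda$. For large $\lambda$, we have $\rho\lambda\ge2g$, so each rule independently satisfies $E\subseteq U$ with probability at least
\[
\left(\frac{\rho\lambda-g}{\lambda}\right)^{2g}\ge(\rho/2)^{2g}\ge4^{-g}\lambda^{-s/2}.
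\]
Thus each instance independently lacks such a rule with probability at most $\theta\coloneqq\exp(-4^{-g}\ln^2\lambda)$. By a union bound over $U$ and over sets of $\lambda$ instances, (C2) fails with probability at most $(2nm\theta)^\lambda=o(1)$. By Lemma~\ref{lem:vc}, the VC dimension is at most $d$ with probability $1-o(1)$.

\paragraph{Pseudorandom bits.}
Suppose that $b=P(\sigma_e)$ for every pair. Give task $i$ the color
\[
\chi_i\coloneqq(\sigma_{v_i(1)},\ldots,\sigma_{v_i(L)})\in\{0,1\}^L.
\]
For $\omega\in\{0,1\}^L$, let $f^*_\omega$ agree with $y$ on the tasks of color $\omega$ and vanish elsewhere. We claim that $f^*_\omega\in\F$.

Suppose that $A(f^*_\omega)$ fires a rule $(z,E,\beta)$ through coordinate $\ell$. All tasks in $A(f^*_\omega)$ have color $\omega$, and this includes the task of $z$. Hence $f^*_\omega(z)=y_z$, and $\sigma$ equals $\omega_\ell$ on all of $E$. The two tuples of the rule then satisfy $\sigma_e=\sigma_{e'}$, so $b=b'$ and $\beta=y_z$. This proves the claim. The distributions $\D^y_i$ are therefore $2^L$-realizable, and the test accepts with probability at least $4/5-o(1)$.

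\paragraph{Uniform bits.}
If the bits $b$ are uniform, then the bit of each rule is masked by fresh uniform bits. Thus $\Phi$ is independent of $y$, and the test accepts with probability $e^{-\Omega(nm)}=o(1)$.

The distinguishing advantage is $4/5-o(1)$, which contradicts Assumption~\ref{as:prg}.
\end{proof}

\subsection{The Case of Two Labeling Functions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\lambda=n$, $L=1$ and $v_i=i$. Then (C1) holds with $t=\lceil n^{1-c}\rceil$. Let $m=\lfloor d/t\rfloor$ and $s=3(a+1)$. We have $4\kappa s+1\le Ca\le r$. For large $n$, we also have $n\le nm\le n^{a+1}=\lambda^{s/3}$ and $\max\{tm,2n\}\le d\le\lambda^s$. Lemma~\ref{lem:reduction} gives a lower bound of $nm/20=\Omega(d\cdot n^c)$.
\end{proof}

\subsection{The General Case}

With longer addresses, $t$ can be made much smaller than $n$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
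Let $s=\lfloor(r-1)/(4\kappa)\rfloor$. Since $r\ge104\kappa$, we have $s\ge r/(8\kappa)\ge13$. Set
\[
\lambda=\lceil d^{6/s}\rceil,\qquad L=r,\qquad t=L\lambda,\qquad m=\lfloor d/t\rfloor.
\]
As $6/s<1/2$, for large $d$ we have $m\ge\lambda$ and $n+\lambda\le d$. Moreover, $nm\le d^2\le\lambda^{s/3}$ and $tm\le d\le\lambda^s$.

It remains to find the addresses. Draw them independently and uniformly from $[\lambda]^L$. If (C1) fails, then some $t$ addresses lie in a product $U_1\times\cdots\times U_L$ with $|U_\ell|<\rho\lambda$ for all $\ell$. Since $\rho^L=\lambda^{-r/(4\kappa)}\le\lambda^{-s}$, the probability of this event is at most
\[
2^{L\lambda}\cdot n^t\cdot\rho^{Lt}=(2n\rho^L)^t\le(2n\lambda^{-s})^t<1.
\]
Hence suitable addresses exist. By Lemma~\ref{lem:reduction}, the sample complexity for $k=2^r$ exceeds $nm/20=\Omega_r(n\cdot d^{1-6/s})$. Finally, $6/s\le48\kappa/r\le C/r$.
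\end{proof}

\begin{remark}
The lower bounds also hold for a fixed sequence of classes. Given $d$, take the disjoint union of the domains of all classes constructed above that have VC dimension at most $d$, and tag each instance with its formula. Allow a classifier to be a member of one of these classes on its own domain, and zero elsewhere. Two instances with different tags cannot both be positive. The combined class is thus $r$-refutable, has VC dimension at most $d$, and admits a polynomial-time algorithm for finding a consistent hypothesis. It contains all of our hard instances.
\end{remark}

\section{A Dichotomy for Constraint Languages}\label{sec:dichotomy}

In this section, we prove Theorem~\ref{thm:dichotomy}. Besides Horn clauses, there is one further source of hardness, namely linear equations.

\subsection{Hardness for Linear Equations}

Here the second labeling function is used to absorb the noise of an LPN instance.

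\begin{lemma}\label{lem:affine}
Suppose that Assumption~\ref{as:lpn} holds, and fix an integer $a\ge2$. Every efficient learner for classes defined by linear equations over $\mathbb F_2$ needs $\Omega(d\cdot n^{1/4})$ samples when $k=2$ and $d=n^a$.
\end{lemma}

\begin{proof}
Let $\mu=1/(2a)$, so that the noise rate is $\sqrt n/d$. Let $m=\lfloor d/(4n^{3/4})\rfloor$, and index $nm\le d^2$ of the challenge pairs $(u_z,y_z)$ by $z\in\X=[n]\times[m]$. The equations $f(z)=\langle u_z,w'\rangle$, with auxiliary variables $w'\in\mathbb F_2^d$, define a class with at most $2^d$ members. Its VC dimension is at most $d$.

Suppose that $y_z=\langle u_z,w\rangle\oplus\xi_z$. The expected number of noisy pairs is at most $n^{3/4}/4$. By a Chernoff bound, with probability $1-o(1)$, at most $n^{3/4}$ tasks contain a noisy pair. These tasks have at most $d/4$ instances in total. Their vectors $u_z$ are independent of the noise, so they are linearly independent with probability at least $1-2^{-3d/4}$. In that case, a single vector $w'$ fits all of these tasks, while $w$ fits all other tasks. Thus the distributions $\D^y_i$ are $2$-realizable with probability $1-o(1)$.

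If instead the challenge is uniform, then $y$ is uniform and independent of the equations. By Lemma~\ref{lem:test}, a learner with sample complexity at most $nm/20$ for infinitely many $n$ would give a distinguishing advantage of $4/5-o(1)$. Since $nm=\Omega(d\cdot n^{1/4})$, the lemma follows.
\end{proof}

\subsection{The Classification}

An operation $\psi:\{0,1\}^p\to\{0,1\}$ is a \emph{polymorphism} of $\Gamma$ if every relation of $\Gamma$ is closed under applying $\psi$ coordinatewise. It is a \emph{near-unanimity} operation if $p\ge3$ and it outputs $b$ whenever at least $p-1$ of its inputs equal $b$.

We use two published facts. The first follows from Post's classification of Boolean clones~\cite{Pos41} and the correspondence between clones and definable relations~\cite{Gei68}. It can be read off from the list of finitely generated co-clones containing both constants in~\cite{BRSV05}.

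\begin{fact}\label{fact:post}
Let $\Gamma$ be a finite set of Boolean relations with no near-unanimity polymorphism. Then $\Gamma$-formulas, with constants, equalities and auxiliary variables, define all Horn clauses, or all dual Horn clauses, or all linear equations over $\mathbb F_2$.
\end{fact}

\begin{fact}[\cite{FV98,JCC98}]\label{fact:csp}
If a finite language $\Gamma$ has a near-unanimity polymorphism, then the satisfiability of $\Gamma$-formulas can be decided in polynomial time.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose first that $\Gamma$ has a near-unanimity polymorphism $\psi$ of arity $p$. Since $\psi$ also preserves constants and equalities, every $\Gamma$-class is closed under $\psi$. Following Baker and Pixley~\cite{BP75}, we deduce that every $\Gamma$-class is $(p-1)$-refutable. Indeed, suppose that a minimal unrealizable dataset has at least $p$ examples. For each $j\in[p]$, some $f_j$ in the class fits all examples except the $j$-th. Then $\psi(f_1,\ldots,f_p)$ fits the entire dataset, a contradiction.

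Thus we are in case~(a). A query to the local oracle asks whether a $\Gamma$-formula stays satisfiable when some variables are set to constants, so Fact~\ref{fact:csp} answers it in polynomial time. Theorem~\ref{thm:upper} now gives the learner, because $n(kd)^{1-1/r}\le kd+n^r$.

Now suppose that $\Gamma$ has no near-unanimity polymorphism, and apply Fact~\ref{fact:post}. For every $r$, the solutions of one clause, or of one linear equation, involving $r+1$ distinct variables form a class that is not $r$-refutable. Thus we are in case~(b).

With auxiliary variables, any Horn formula can be rewritten with Horn clauses of at most three variables, and any system of linear equations with equations of at most three variables. This takes polynomial time and preserves the class. If $\Gamma$ defines all Horn clauses, we replace each short clause by a $\Gamma$-formula of constant size. A learner for $\Gamma$-classes then yields a learner for Horn classes with the same sample complexity, and Theorem~\ref{thm:lower}(b) applies with $r=Ca$. The dual Horn case is the same after complementing all variables and labels. In the remaining case, we apply Lemma~\ref{lem:affine} and use $c\le1/4$.
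\end{proof}

\appendix

\section{From Weak Prediction to Collaborative Learning}\label{sec:boost}

We complete the proof of Theorem~\ref{thm:upper}. The first step combines boosting~\cite{FS97} with a sample compression argument~\cite{LW86}. We keep the notation of Section~\ref{sec:upper}.

\begin{lemma}\label{lem:strong}
Let $\eps,\delta\in(0,1/2)$. There is a polynomial-time algorithm that, for any distribution over $G\times\X$ labeled by $f^*$, finds with probability at least $1-\delta$ a polynomial-time computable classifier of error at most $\eps$, using
\[
2^{O(r)}\cdot\frac{\Delta\log^2(1/\eps)}{\eps}+O\left(\frac{\log(1/\delta)}{\eps}\right)
\]
samples. Both the algorithm and the classifier use the $r$-local oracle.
\end{lemma}

\begin{proof}
Let $T=\lceil4\gamma^{-2}\ln(4/\eps)\rceil$ and $\eta=\gamma/2$. For a large absolute constant $C_0$, draw
\[
M=\left\lceil C_0\cdot\frac{NT\ln(T/\eps)+\ln(2/\delta)}{\eps}\right\rceil
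\]
examples, with points $z_1,\ldots,z_M$. By~\eqref{eq:N}, this is within the claimed bound. Give each example weight $1$.

\paragraph{Boosting.}
In round $t\in[T]$, resample $N-1$ of the examples according to the normalized weights to form $S_t$, and compute
\[
u_{t,j}\coloneqq\sg(f^*(z_j))\,h_{S_t}(z_j)\in[-1,1]\qquad\text{for all }j\in[M].
\]
Repeat the resampling until the weighted average of the $u_{t,j}$ is at least $\gamma$. Then multiply the $j$-th weight by $1-\eta u_{t,j}$. We allow $\lceil\gamma^{-1}\ln(2T/\delta)\rceil$ attempts per round, and abort if they all fail. By Lemma~\ref{lem:weak}, the probability of aborting is at most $\delta/2$. The final classifier outputs $1$ on $z$ if and only if $\sum_th_{S_t}(z)>0$.

Each round multiplies the total weight by at most $1-\eta\gamma$. A misclassified example has $\sum_tu_{t,j}\le0$. Since $1-v\ge e^{-v-v^2}$ for $|v|\le1/2$, its final weight is at least $e^{-\eta^2T}$. The training error is thus at most
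\[
e^{(\eta^2-\eta\gamma)T}=e^{-\gamma^2T/4}\le\eps/4.
\]

\paragraph{Generalization.}
The final classifier is determined by $T$ subsets of $[M]$, each of size at most $N$, and the examples that they index. There are at most $(eM/N)^{NT}$ tuples of such subsets. Fix one tuple and condition on its examples. At least $M-NT\ge M/2$ other examples remain, and they are independent of the resulting classifier. If its population error exceeds $\eps$, then by a Chernoff bound, it makes at most $\eps M/4$ mistakes on them with probability at most $e^{-\eps M/16}$. For large $C_0$, we have $(eM/N)^{NT}e^{-\eps M/16}\le\delta/2$, and a union bound finishes the proof.
\end{proof}

The second step turns a small average error into a small error on every task, as in~\cite{BHPQ17,DQ24}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G_1=[n]$ and $\delta_j=\delta/(8j^2)$. For $j=1,2,\ldots$, as long as $|G_j|>k$, perform the following round.
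\begin{enumerate}
\item Apply Lemma~\ref{lem:strong}, with $G=G_j$, error $\eps/8$ and failure probability $\delta_j$, to the distribution that draws $i\in G_j$ uniformly and then an example from $\D_i$. Let $H_j$ be the resulting classifier.
\item For each $i\in G_j$, test $H_j(i,\cdot)$ on $O(\log(n/\delta_j)/\eps)$ fresh examples from $\D_i$. If its empirical error is at most $\eps/2$, set $\hat f_i=H_j(i,\cdot)$. The tasks that fail the test form $G_{j+1}$.
\item If $|G_{j+1}|>|G_j|/2$, abort.
\end{enumerate}
At most $k$ tasks remain at the end. Learn each of them separately, by applying Lemma~\ref{lem:strong} with one task and one color, error $\eps$, and failure probability $\delta/(2k)$. In these calls, $\Delta=d$.

\paragraph{Correctness.}
By Chernoff and union bounds, with probability at least $1-\delta_j$, every task of round $j$ with error at most $\eps/4$ passes the test, and every task with error above $\eps$ fails it. If $H_j$ has average error at most $\eps/8$, then by Markov's inequality, at least half of the tasks have error at most $\eps/4$. When both events hold, the round does not abort and assigns only accurate classifiers. The total failure probability is at most $\sum_j2\delta_j+\delta/2<\delta$.

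\paragraph{Sample complexity and runtime.}
The abort rule ensures that $|G_j|\le2^{1-j}n$, so there are at most $\log_2(2n/k)$ rounds. By~\eqref{eq:Delta}, the values of $\Delta$ over all calls to Lemma~\ref{lem:strong} sum to at most
\[
kd\log_2(2n/k)+4n(kd)^{1-1/r}+kd.
\]
The tests and the confidence terms of Lemma~\ref{lem:strong} contribute
\[
O\left(\sum_{j\ge1}\frac{2^{-j}n\log(n/\delta_j)}{\eps}+\frac{k\log(k/\delta)}{\eps}\right)=O\left(\frac{n\log(n/\delta)}{\eps}\right)
\]
further samples. This gives the stated bound. For fixed $r$, every step takes polynomial time, and each $\hat f_i$ is evaluated by $2^{O(r)}\log(1/\eps)$ calls to Algorithm~\ref{algo:weak}.
\end{proof}

\end{document}
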